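\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,float,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Near-Optimal Classical Bounds and Quantum Speedups\\ for Testing Exact Clusterability of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collection of $m$ distributions on $n$ outcomes is $k$-clusterable if it has at most $k$ distinct members. Levi, Ron and Rubinfeld tested this property in the query model with $\tO(kn^{2/3})$ samples. We show that the classical complexity is $\tilde\Theta(k^{1/3}n^{2/3}+k)$. With purified quantum queries, we give a tester of complexity $\tO(k^{3/10}n^{1/2}+k^{1/3}n^{4/9}+k^{1/2})$ and prove a lower bound of $\tilde\Omega(k^{1/4}n^{1/2}+k^{1/2})$. The quantum lower bound is attained, up to logarithmic factors, when $k$ is constant, when $k\ge n^{8/3}$, and for all $k$ when the distributions are promised to be rearrangements of one another. In general a gap of at most $\tO(k^{1/18})$ remains. These statements are for a sufficiently small constant distance parameter. The lower bounds assume $m\ge Ck$ and $k\le 2^{cn}$ for absolute constants $C,c>0$.
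\end{abstract}

\section{Introduction}

Distribution testing is one of the areas in which the advantage of quantum algorithms can be measured unconditionally. At constant accuracy, uniformity of a distribution on $n$ outcomes can be tested with $O(n^{1/3})$ quantum queries \cite{BHH11,CFMW10,CKO25}, and closeness of two distributions with $O(n^{1/2})$ queries \cite{BHH11,LWL24}. The classical complexities are of order $n^{1/2}$ and $n^{2/3}$.

Much less is known about many distributions. Levi, Ron and Rubinfeld \cite{LRR13,LRR14} introduced property testing of a \emph{collection} of distributions and studied three properties: equivalence, clusterability and similar means. Gao, Xu, Zheng and Li \cite{GXZL26} obtained quantum speedups for similar means, and asked for quantum treatments of other problems on collections, including closeness. This paper concerns clusterability, whose case $k=1$ is closeness (equivalence) of $m$ distributions.

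Let $\mathcal D=(D_1,\dots,D_m)$ be distributions over $[n]$. We call $\mathcal D$ \emph{$k$-clusterable} if it has at most $k$ distinct members. This is $(k,0)$-clusterability in the terminology of \cite{LRR13}. It is \emph{$\epsilon$-far} from this property if $\frac1m\sum_i\|D_i-D_i^*\|_1>\epsilon$ for every $k$-clusterable $\mathcal D^*$. A tester must tell the two cases apart with probability at least $2/3$.

In the classical query model, the tester names an index $i$ and receives a sample from $D_i$. The tester of \cite{LRR13} compares pairs of distributions and uses $\tO(kn^{2/3})$ samples for constant $\epsilon$. The case $k=1$ was settled by Diakonikolas and Kane \cite{DK16}. For general $k$, the lower bounds known to us are $\Omega(n^{2/3})$, inherited from closeness testing \cite{Val11}, and $\Omega(k/\log k)$, inherited from counting distinct elements \cite{VV11}. The corresponding quantum bounds are $\Omega(n^{1/3})$ \cite{CFMW10} and $\tilde\Omega(\sqrt k)$ \cite{BKT20}, while quantum pairwise comparison suggests a cost of $\sqrt{kn}$. Both models therefore raise the same question.
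\begin{center}
\emph{Must the cost of counting $k$ clusters be multiplied by the cost of comparing two distributions?}
\end{center}

We show that in both models the two costs neither multiply nor add. We use the quantum access model of \cite{GXZL26}.

\begin{definition}[Quantum query access]
The algorithm may apply a unitary $O_A$, its inverse and their controlled versions, where
\[
O_A\ket{i}\ket{\vec0}=\ket i\sum_{x}\sqrt{D_i(x)}\ket x\ket{\varphi_{i,x}}
\]
and, for each $i$, the states $\ket{\varphi_{i,x}}$ are orthonormal. Correctness and the query bound must hold for every such unitary, whatever the size of the last register.
\end{definition}

\begin{table}[t]
\centering
\caption{Query Complexity of Testing $k$-Clusterability}
\label{tab}
{\footnotesize
\begin{tabular}{lll}
\hline
Model & Upper bound & Lower bound\\
\hline\\[-7pt]
Classical & $\tO(k^{1/3}n^{2/3}+k)$ (Thm.~\ref{thm:cu}) & $\tilde\Omega(k^{1/3}n^{2/3}+k)$ (Thm.~\ref{thm:cl})\\[3pt]
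Quantum & $\tO(k^{3/10}n^{1/2}+k^{1/3}n^{4/9}+k^{1/2})$ (Thm.~\ref{thm:qu}) & $\tilde\Omega(k^{1/4}n^{1/2}+k^{1/2})$ (Thm.~\ref{thm:ql})\\[3pt]
Quantum, rearrangements & $\tO(k^{1/4}n^{1/2}+k^{1/2})$ (Thm.~\ref{thm:qr}) & $\tilde\Omega(k^{1/4}n^{1/2}+k^{1/2})$ (Thm.~\ref{thm:ql})\\[2pt]
\hline
\end{tabular}

\smallskip
\parbox{\textwidth}{Note: the upper bounds hold for all parameters and hide a factor $\mathrm{poly}(\log(nk),1/\epsilon)$. The lower bounds need a small constant $\epsilon$, $m\ge Ck$ and $k\le2^{cn}$. In the last row, any two $D_i$ are promised to differ by a permutation of the outcomes.}}
\end{table}

\noindent\textbf{Results in the classical query access model.}
For small constant $\epsilon$ we determine the complexity up to logarithmic factors (Table~\ref{tab}). At $k=n$, for example, it is $\tilde\Theta(n)$, where the earlier bound was $\tO(n^{5/3})$. The tester chooses a random member $p$ and estimates the weight of its cluster. Almost all candidates are discarded without a closeness test, by cheap tests that set $p$ against other random members of the collection.

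\smallskip
\noindent\textbf{Results in the quantum query access model.}
A quantum version of this tester gives a polynomial speedup. For small constant $\epsilon$, and in the range of the lower bounds, the speedup is quadratic when $k\ge n^{8/3}$, and is at most a power $4/3$ when $k\le n$. We do not determine the quantum complexity of general collections for intermediate $k$. The lower bound rests on a degree reduction. For a suitable random collection, the acceptance probability of a $T$-query algorithm is close to a polynomial of degree $\tO(1+T^2/n)$ in the cluster labels.

\smallskip
\noindent\textbf{Earlier ideas used here.}
Counting classes by averaging reciprocal sizes goes back to \cite{CRT05}, and our symmetry argument for random references is in the style of \cite{CS89}. Damping heavy outcomes by means of samples is the flattening idea of \cite{DK16}. Closeness testing with unequal sample sizes was studied in \cite{BV15}. Sampling a set and then estimating its mass quantumly appears in \cite{BHH11,CFMW10,CKO25}, and nested amplification in \cite{Amb12}. Hiding light outcomes among heavy ones comes from \cite{BFR13,Val11}. It gives the same expression $k^{1/3}n^{2/3}$ for independence testing \cite{LRR13,DK16}, a different problem with non-adaptive samples (see \cite{Xio26} for its quantum version). Our quantum lower bound records queries as in \cite{Zha19} and ends with the degree bound of \cite{BKT20}. A different transfer of classical hard instances to the quantum setting, through moment matching, is given in \cite{KMSS26}.

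\section{Preliminaries}

\subsection{Notations}

The notation $\tO$ hides a factor $\mathrm{poly}(\log(nk),1/\epsilon)$, where $\epsilon\in(0,1)$. The letters $c$ and $C$ denote small and large absolute constants. For a vector $p$ and a function $f$ on $[n]$, write $p(f)=\sum_xp_xf(x)$. The distance between indices $i$ and $i'$ means $\|D_i-D_{i'}\|_1$. Throughout,
\[
K=\frac{8k}{\epsilon},\qquad \ell=\Big\lceil\frac8\epsilon\ln K\Big\rceil,\qquad \delta=\frac{\epsilon}{2\ell+4},\qquad \zeta=\frac{\delta}{\lceil\log_2n\rceil+1},\qquad \eta=\frac{\epsilon}{200}.
\]
Subroutines are amplified to error $\xi=(\epsilon/(Cnk))^{C}$, at a cost of $\tO(1)$.

\subsection{Testing Clusterability}

Let $w_0(i)$ be the fraction of indices $i'$ with $D_{i'}=D_i$. The average of $1/w_0(i)$ is the number of distinct members. For far collections we need a robust counterpart. Let $B(i)$ be the set of indices at distance less than $\delta$ from $i$, and put
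\[
w(i)=|B(i)|/m,\qquad h(i)=\min\{K,1/w(i)\}.
\]

\begin{lemma}\label{lem:count}
If $\mathcal D$ is $\epsilon$-far from $k$-clusterable, then $\E_i\,h(i)\ge(1+\epsilon/8)k$.
\end{lemma}

\begin{proof}
Call $i$ \emph{stable} if $h(i')\ge(1-\epsilon/8)h(i)$ for all $i'\in B(i)$. From an unstable index, move to a neighbour that violates this inequality. Since $1\le h\le K$, every $i$ reaches within $\ell$ moves a stable index $i^*$, with $h(i^*)\le h(i)$ and at distance at most $\ell\delta$.

Choose centres $c_1,c_2,\dots$ greedily. Each is a stable index with smallest $h$ among those at distance at least $2\delta$ from the earlier centres. Stop after $k$ centres, or when none is eligible. Let $U$ be the set of indices at distance at least $\epsilon/2=(\ell+2)\delta$ from all centres. Moving every member to its nearest centre costs at most $\epsilon/2+2|U|/m$, so $|U|>\epsilon m/4$.

For $i\in U$, the index $i^*$ stays eligible throughout. Hence $k$ centres are chosen, and $h(i)\ge h(c_k)\ge\dots\ge h(c_1)$. The sets $B(c_1),\dots,B(c_k),U$ are disjoint, so some centre has $w\le1/k$ and $h(c_k)\ge k$. If $h(c_k)=K$, then $U$ contributes at least $K\epsilon/4=2k$ to $\E h$. Otherwise each $B(c_a)$ contributes at least $(1-\epsilon/8)h(c_a)w(c_a)=1-\epsilon/8$, and $U$ contributes at least $k\epsilon/4$.
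\end{proof}

The next lemma lets the lower bounds work with short lists.

\begin{lemma}\label{lem:pad}
Take a list of $N\le m$ distributions and repeat each $\lfloor m/N\rfloor$ or $\lceil m/N\rceil$ times, to get a collection of size $m$. If the list has $k+g$ members at pairwise distance at least $\Delta$, then the collection has average distance at least $\Delta g/(4N)$ from every $k$-clusterable one.
\end{lemma}

\begin{proof}
Each of the $k$ centres is at distance less than $\Delta/2$ from at most one of these members. Every member occupies a fraction at least $1/(2N)$ of the indices.
\end{proof}

\subsection{Quantum Subroutines}

\begin{lemma}[\cite{BHMT02}]\label{lem:ae}
Suppose a unitary circuit raises a flag with probability $a$.
\begin{enumerate}
\item With $O(\kappa^{-1}\log(1/\xi))$ uses of the circuit and its inverse, one can estimate $\sqrt a$ to within $\kappa$, with error probability $\xi$.
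\item If $a$ is known within a factor $2$, then $O(1/\sqrt a)$ uses raise the flag probability to at least $1/10$, without changing the state conditioned on the flag.
\item The OR of $r$ bounded-error subroutines can be computed with error $\xi$ using $O(\sqrt r\log^2(r/\xi))$ calls.
\end{enumerate}
\end{lemma}

\section{Results for Classical Query Access Model}

This section builds the tester that is used in both models, and shows that its classical cost is nearly optimal.

\subsection{Upper Bound}

\textbf{Limitation of pairwise comparison.}
To estimate a cluster weight of order $1/k$, we examine about $k$ candidates $q$. Deciding whether $q=p$ takes $\Omega(\sqrt n)$ samples of $q$ even when $p$ is known. For most candidates we can only afford to compare $q(f)$ with $p(f)$ for some fixed functions $f$.

\smallskip
\noindent\textbf{Test functions.}
Fix reals $1\le t\le s\le n$, and let $\Sigma=\{s2^{-a}:0\le a\le\lceil\log_2s\rceil\}$. For $\sigma\in\Sigma$ put $t'=\min\{t,\sigma\}$. Given distributions $p$ and $u$, define a random function as follows.
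\begin{itemize}
\item Draw samples of $p$ at the times of a unit-rate Poisson process on $[0,\sigma]$. Let $\omega_p(x)$ be the first time at which $x$ is drawn, divided by $\sigma$. Put $\omega_p(x)=1$ if $x$ is never drawn.
\item Independently, let $X_u$ be the set of outcomes seen in $\mathrm{Poi}(t')$ samples of $u$.
\end{itemize}
Set
\[
f_{p,u}=\tfrac12\big(t'/\sigma+\omega_p\one_{X_u}\big),\qquad \kappa=c\,\zeta^{5/2}\sqrt{st}/n .
\]
The function $f_{p,u}$ takes values in $[0,1]$. We say that $f$ \emph{separates} $q$ from $p$ if $|\sqrt{q(f)}-\sqrt{p(f)}|\ge\kappa$. We say that $p'$ \emph{refutes $p$ on $q$} if, for some $\sigma\in\Sigma$ and $u\in\{p,p'\}$, the function $f_{p,u}$ separates $q$ from $p$ with probability at least $\zeta/1000$. For given $s$ and $t$, this is a deterministic relation between three distributions.

\begin{lemma}\label{lem:refute}
If $\|p-p'\|_1\ge\delta$, then for every distribution $q$, either $p'$ refutes $p$ on $q$, or $p$ refutes $p'$ on $q$. In particular, $p'$ refutes $p$ on $p'$.
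\end{lemma}

\begin{proof}
Put $\Delta_x=|p_x-p'_x|$. Assign to $x$ the largest $\sigma\in\Sigma$ with $\sigma\max\{p_x,p'_x\}\le1$. For some $\sigma$, the class $I$ of outcomes assigned to it satisfies
\begin{equation}\label{eq:class}
\sum_{x\in I}\Delta_x\ge\zeta,\qquad |I|\le4\sigma\ \text{ if }\sigma<s,\qquad |I|\le n\ \text{ if }\sigma=s.
\end{equation}
In both cases $|I|\le4\sigma n/s$. Fix this $\sigma$.

We couple the four functions $f_{p,p},f_{p,p'},f_{p',p},f_{p',p'}$. Take independent standard exponential variables $E_x,E'_x$, and for $u\in\{p,p'\}$ put
\[
\omega_u(x)=\min\{1,E_x/(\sigma u_x)\},\qquad X_u=\{x:E'_x\le t'u_x\}.
\]
Each function then has its correct law. With $\chi=\one_{X_{p'}}-\one_{X_p}$,
\begin{multline}\label{eq:four}
2(q-p)(f_{p,p'}-f_{p,p})+2(q-p')(f_{p',p}-f_{p',p'})\\
=\sum_x\chi(x)\,q_x\big(\omega_p(x)-\omega_{p'}(x)\big)+\sum_x\chi(x)\big(p'_x\omega_{p'}(x)-p_x\omega_p(x)\big).
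\end{multline}
As $u_x$ grows, $\omega_u(x)$ decreases, while $\one_{X_u}(x)$ and $u_x\omega_u(x)=\min\{u_x,E_x/\sigma\}$ increase. So every term on the right is nonnegative, whatever $q$ is.

Keep those $x\in I$ with $\Delta_x\ge\zeta s/(8\sigma n)$. Their values $\Delta_x$ sum to at least $\zeta/2$. Such an $x$ contributes $\Delta_x$ to the last sum when $E_x\ge1$ and $\chi(x)\ne0$. These events are independent and have probability at least $e^{-2}t'\Delta_x$. The expected number that occur is $\mu\ge t'\zeta/15\ge\zeta/30$. By the Paley--Zygmund inequality, at least $\mu/2$ occur with probability at least $\mu/(4+4\mu)\ge\zeta/125$. In that case one of the four terms on the left of \eqref{eq:four} gives a difference of means of at least $g=c\zeta^2t's/(\sigma n)$.

Since $\E[p_x\omega_p(x)]\le1/\sigma$ and $\Pr[x\in X_u]\le t'u_x$, we have $\E\,p(f_{p,u})\le t'/\sigma$, and likewise for $p'$. By Markov's inequality, these four means are all at most $v=1000t'/(\sigma\zeta)$, except with probability $\zeta/250$. So with probability at least $\zeta/250$, one of the four functions gives a difference of square roots of at least
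\[
\sqrt{v+g}-\sqrt v\ge\frac{g}{3\sqrt v}=\Omega\Big(\zeta^{5/2}\sqrt{t'/\sigma}\cdot\frac sn\Big).
\]
This is at least $\kappa$, because $t'/\sigma\ge t/s$. One fixed function among the four does so with probability at least $\zeta/1000$. The last claim holds because nothing separates $p'$ from itself.
\end{proof}

\noindent\textbf{Stages.}
A \emph{battery} for $(p,p')$ consists of $\tO(1)$ independent copies of $f_{p,u}$ for each $\sigma\in\Sigma$ and each $u\in\{p,p'\}$. All batteries share the same stored copies of $\omega_p$, which cost $\tO(s)$ samples once. Each battery then costs $\tO(t)$ further samples. We truncate Poisson variables at $\tO(1)$ times their mean and include the resulting error in $\xi$.

To \emph{check} $q$ against a family of functions, estimate each $\sqrt{q(f)}$ and $\sqrt{p(f)}$ to within $\kappa/10$. Reject if some two estimates for the same $f$ differ by more than $\kappa/2$. We use $J+1$ stages, each with its own value of $t$.
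\begin{itemize}
\item Stage $l\le J$ is prepared by drawing $r_l$ independent uniform members $p'$, called \emph{references}, and a battery for each $(p,p')$. It checks a candidate against all these batteries.
\item Stage $J+1$ builds a fresh battery for $(p,q)$ and checks the candidate $q$ against it.
\end{itemize}
Given the preparation, let $\alpha_l$ be the probability that a uniform member passes stages $1,\dots,l$. Put $\alpha_0=r_0=1$ and $\Gamma=4(J+1)K/(\eta k)$.

\begin{algorithm}[H]
\caption{Testing $k$-clusterability}
\label{alg}
\begin{algorithmic}[1]
\FOR{each of $C\epsilon^{-4}$ independent trials}
\STATE Draw a uniform index $i_0$, put $p=D_{i_0}$, and prepare the stages.
\STATE Compute $\hat\alpha\in(1\pm\eta)\max\{\alpha_{J+1},1/K\}$, with error probability $\xi$. Cap the queries at a number that suffices, except with probability $\xi$, whenever $\alpha_l\le\Gamma/r_l$ for all $l\le J$.
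\STATE Put $Y=0$ if the cap is exceeded, and $Y=\min\{K,1/\hat\alpha\}$ otherwise.
\ENDFOR
\STATE \textbf{Accept} if the average of $Y$ is at most $(1+\epsilon/20)k$. Otherwise \textbf{reject}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If $\sum_{l=1}^Jr_l\le\eta k$, then Algorithm~\ref{alg} is a tester for $k$-clusterability.
\end{lemma}

\begin{proof}
For every preparation, a candidate equal to $p$ passes each stage with probability at least $1-\xi$. Hence $\alpha_{J+1}\ge(1-(J+1)\xi)w_0(i_0)$. For a $k$-clusterable collection this gives $\E Y\le(1+3\eta)k\le(1+\epsilon/50)k$.

Now let the collection be $\epsilon$-far. By the last claim of Lemma~\ref{lem:refute}, a candidate outside $B(i_0)$ passes stage $J+1$ with probability at most $2\xi$, averaged over the preparation. So $\alpha_{J+1}\le w(i_0)+\eta/K$, except with probability $2\xi K/\eta$.

Fix a stage $l\le J$ and a candidate $q$. The member $p$ and the $r_l$ references are $r_l+1$ independent uniform members. Call one of them a \emph{winner} if it is at distance at least $\delta$ from all the others, and none of the others refutes it on $q$. By Lemma~\ref{lem:refute} there is at most one winner. By symmetry, $p$ is a winner with probability at most $1/(r_l+1)$.

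Let $\mathcal I_l$ be the event that no reference of stage $l$ lies in $B(i_0)$. If $\mathcal I_l$ holds and $p$ is not a winner, then the stage rejects $q$ except with probability $2\xi$. Averaging over $q$ gives $\E[\alpha_l\one_{\mathcal I_l}]\le2/r_l$. Therefore
\[
\Pr[\mathcal I_l\text{ and }\alpha_l>\Gamma/r_l]\le2/\Gamma,\qquad\text{while}\qquad\Pr[\text{not }\mathcal I_l\mid i_0]\le r_l\,w(i_0).
\]
Thus, outside an event of probability at most $\eta k/K$, we have $Y\ge(1-2\eta)h(i_0)$ whenever all $\mathcal I_l$ hold. Since $hw\le1$, Lemma~\ref{lem:count} yields
\[
\E Y\ge(1-2\eta)\E h-\sum_{l=1}^Jr_l-\eta k\ge(1+\epsilon/10)k .
\]
As $0\le Y\le K$, Hoeffding's inequality completes the proof.
\end{proof}

All our choices below have $r_l\le\sqrt k$ and $J=O(\log k)$. The hypothesis of Lemma~\ref{lem:correct} then holds for $k\ge C\epsilon^{-3}$. For smaller $k$ we keep only the last stage. Then $K=\tO(1)$, and the stated bounds still hold.

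\begin{theorem}\label{thm:cu}
For all $m,n,k,\epsilon$, one can test $k$-clusterability with $\tO(k^{1/3}n^{2/3}+k)$ classical queries.
\end{theorem}

\begin{proof}
Put $r=\sqrt{\min\{k,n\}}$ and $s=(rn)^{2/3}\le n$. Take $J=\lfloor\log_2r\rfloor$ and $r_l=2^l$. Stage $l\le J$ uses $t=s/r_l$, and the last stage uses $t=s/r$. The preparation costs $\tO(s)$.

By the Chernoff bound, one batch of $\tO(\kappa^{-2})=\tO(n^2/(st))$ samples from each of $q$ and $p$ checks $q$ against all functions of a stage. So stage $l\le J$ costs $\tO(r_ln^2/s^2)$ per candidate. The last stage costs $\tO(s/r+rn^2/s^2)=\tO(rn^2/s^2)$. In each case, stage $l$ costs $\tO(r_{l-1}n^2/s^2)$.

To compute $\hat\alpha$, run $\tO(K)$ uniform candidates through the stages, dropping each at its first rejection. If $\alpha_{l-1}\le\Gamma/r_{l-1}$, then with high probability only $\tO(k/r_{l-1})$ of them reach stage $l$. The total is $\tO(s+kn^2/s^2)=\tO(k^{1/3}n^{2/3}+k)$.
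\end{proof}

\begin{remark}
The tester of \cite{LRR13} also accepts clusters of radius of order $\epsilon/\sqrt n$. Ours accepts clusters of radius $\beta=c'\zeta^{5/2}/\sqrt n$, for a small constant $c'$. Indeed $t/(2s)\le f\le1$, so $\|p-q\|_1\le2\beta$ implies $|\sqrt{q(f)}-\sqrt{p(f)}|\le\beta\sqrt{s/t}$. This is at most $\kappa/4$, because every stage above has $t\ge s/r\ge\sqrt n$. The whole cluster of $p$ therefore passes, and the first paragraph of the proof of Lemma~\ref{lem:correct} applies.
\end{remark}

\subsection{Lower Bound}

In both lower bounds we may assume that $n$ is large, and we may change it by a constant factor.

\begin{lemma}[\cite{VV11,WY18}]\label{lem:de}
There is a constant $c_0>0$ such that estimating the number of distinct entries of a string of length $k$ to within $c_0k$ requires $\Omega(k/\log k)$ classical queries.
\end{lemma}

\begin{theorem}\label{thm:cl}
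There are constants $\epsilon_0,c,C>0$ such that, for $\epsilon\le\epsilon_0$, $m\ge Ck$ and $k\le2^{cn}$, every classical tester for $k$-clusterability makes $\Omega(k^{1/3}n^{2/3}+k/\log(2k))$ queries if $k\le n$, and $\Omega(k/\log k)$ queries if $k>n$.
\end{theorem}

\begin{proof}
\textbf{The term $k/\log k$.}
For $z\in\{\pm1\}^n$, consider the uniform distribution on $\{(j,z_j):j\in[n]\}$. Letting $z$ range over a good binary code gives $2^{\Omega(n)}$ distributions at pairwise constant distance. Suppose we must decide whether a string of length $k$ has at most $a$, or at least $a+c_0k/2$, distinct entries. Append $k-a$ new symbols and replace the symbols by these distributions. By Lemma~\ref{lem:pad}, a tester decides the question. Constantly many thresholds $a$ give the estimate of Lemma~\ref{lem:de}.

\textbf{The term $k^{1/3}n^{2/3}$.}
Let $k\le n$, and consider an algorithm with $T\approx ck^{1/3}n^{2/3}$ queries. The domain is $[n]\times\{\pm1\}$, and we call $j\in[n]$ a \emph{site}. Each site is independently \emph{heavy} with probability $T/n$, and \emph{light} otherwise. For $i\in[2k]$ put
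\[
D_i(j,b)=\frac1\Lambda\begin{cases}1/T,&j\text{ heavy},\\ (1+bz_{i,j}/2)/n,&j\text{ light},\end{cases}\qquad z_i\in\{\pm1\}^n.
\]
The normalizer $\Lambda$ does not depend on $i$, and it satisfies $\Lambda\ge2$ and $\E\Lambda\le4$.

In the \emph{no} ensemble the $z_i$ are independent and uniform. With probability at least $0.95$, we have $\Lambda\le100$ and any two $z_i$ differ on $n/8$ light sites. Lemma~\ref{lem:pad} then gives an $\epsilon_0$-far collection. In the \emph{yes} ensemble, a uniform perfect matching $\mathcal M$ of $[2k]$ is drawn, and matched indices share their vector $z_i$.

The site of a sample has the same law for all $i$, so we may generate the sites in advance. Use a Poisson process on $[0,T]$, with rate $2/T$ at heavy sites and $2/n$ at light sites. It supplies at least $T$ points with probability $1-o(1)$. Let $x_j$ be the number of occurrences of $j$. Reveal the whole sequence, together with the types of the sites with $x_j\ge3$. The remaining types are conditionally independent. A site with $x_j=2$ is light with conditional probability
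\[
\theta\le\frac{(2T/n)^2/2}{(T/n)\cdot2e^{-2}}=\frac{e^2T}n.
\]

Let $P_0$ be the law of the transcript in the no ensemble. Let $P_{\mathcal M}$ be its law when matched indices share their signs only at sites with $x_j\le2$. Given the past, an answer has the same law under both, unless it is the second visit to a site with $x_j=2$ and the two visiting indices are matched. In that case the sign is uniform under $P_0$ and has bias $\theta/4$ under $P_{\mathcal M}$. Under $P_0$ the transcript is independent of $\mathcal M$, so two visiting indices are matched with probability at most $1/k$. The chain rule gives
\[
\E_{\mathcal M}\,\mathrm{KL}(P_0\|P_{\mathcal M})\le n\Pr[x_j=2]\frac{\theta^2}k=n\Pr[j\text{ light},\,x_j=2]\frac\theta k=O\Big(\frac{T^3}{kn^2}\Big).
\]

The yes ensemble agrees with $P_{\mathcal M}$ until a light site with $x_j\ge3$ has been visited by two matched indices. Under $P_0$, this event has probability at most
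\[
\frac nk\,\E\Big[\binom{x_j}2\one_{x_j\ge3}\,\Big|\,j\text{ light}\Big]\le\frac n{2k}\Big(\frac{2T}n\Big)^3=O\Big(\frac{T^3}{kn^2}\Big).
\]
By Pinsker's inequality, the two ensembles give transcripts at total variation distance $O(c^{3/2})+o(1)$. For small $c$, the algorithm is not a tester.
\end{proof}

\section{Results for Quantum Query Access Model}

\subsection{Upper Bound}

We run Algorithm~\ref{alg} with a classical preparation and coherent stages. By Lemma~\ref{lem:ae}, checking a candidate against $\tO(r)$ functions costs
\begin{equation}\label{eq:check}
\tO\big(\min\{\sqrt r\,n/\sqrt{st},\ n^2/(st)\}\big)
\end{equation}
queries. The second option is the classical check with deferred measurements.

\begin{lemma}\label{lem:nested}
If stage $l$ costs $b_l$ queries, then $\hat\alpha$ can be computed, except with probability $\xi$, using
$2^{O(J)}\,\tO\big(\sum_{l=1}^{J+1}b_l\sqrt{K\alpha_{l-1}}\big)$ queries.
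\end{lemma}

\begin{proof}
We build circuits $\mathcal A_l$ that raise a flag with probability at least $1/10$. Conditioned on the flag, $\mathcal A_l$ holds an index distributed as a survivor of stages $1,\dots,l$. The circuit $\mathcal A_0$ prepares a uniform index.

Append stage $l$ to $\mathcal A_{l-1}$. With $\tO(\sqrt{K\alpha_{l-1}})$ uses, amplitude estimation either certifies $\alpha_l<1/K$, or certifies $\alpha_l\ge1/(2K)$ and finds $\alpha_l/\alpha_{l-1}$ with relative error $\eta/(3J+3)$. In the first case, stop and output $1/K$. In the second, amplitude amplification gives $\mathcal A_l$ with $O(\sqrt{\alpha_{l-1}/\alpha_l})$ uses. Its cost $Q_l$ satisfies
\[
Q_l\sqrt{\alpha_l}\le C(Q_{l-1}+b_l)\sqrt{\alpha_{l-1}},\qquad Q_0=0.
\]
Unrolling this recurrence gives the bound. The product of the estimated ratios estimates $\alpha_{J+1}$.
\end{proof}

\begin{theorem}\label{thm:qu}
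For all $m,n,k,\epsilon$, one can test $k$-clusterability with $\tO(k^{3/10}n^{1/2}+k^{1/3}n^{4/9}+k^{1/2})$ quantum queries.
\end{theorem}

\begin{proof}
For a parameter $1\le r\le\sqrt k$, take $r_l=\lfloor r^{1-2^{-l}}\rfloor$, and stop at the first $J$ with $r_J\ge r/4$. Then $2^{O(J)}=\tO(1)$ and $r_l/\sqrt{r_{l-1}}=O(\sqrt r)$. Correctness follows from Lemma~\ref{lem:correct}. By Lemma~\ref{lem:nested}, the cap can be set to $\tO(\sum_lb_l\sqrt{k/r_{l-1}})$.

\textbf{Case $k\le n^{5/3}$.}
Put $s=k^{3/10}n^{1/2}\le n$ and $r=k^{1/5}$. Stage $l\le J$ uses $t=s/r_l$, so $b_l=\tO(r_ln/s)$ by \eqref{eq:check}. The last stage uses $t=(n^2/s)^{1/3}$ and costs $\tO(t)$. With the preparation, the total is
\[
\tO\Big(s+\sqrt{kr}\,\frac ns+\sqrt{k/r}\,\Big(\frac{n^2}s\Big)^{1/3}\Big)=\tO(k^{3/10}n^{1/2}).
\]

\textbf{Case $k>n^{5/3}$.}
Put $s=n$, $T=k^{1/3}n^{4/9}\ge n$ and $r=k^{1/3}n^{-2/9}$. Stage $l\le J$ uses $t=\min\{n,T/r_l\}$, so $b_l=\tO(1+r_ln/T)$. The last stage uses $t=n^{1/3}$ and costs $\tO(n^{1/3})$. The total is
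\[
\tO\big(T+\sqrt k+\sqrt{kr}\,n/T+\sqrt{k/r}\,n^{1/3}\big)=\tO(T+\sqrt k).\qedhere
\]
\end{proof}

References are unnecessary when all members are rearrangements of one unknown distribution. Examples are cyclic shifts of a common distribution, and uniform distributions on sets of equal size.

\begin{theorem}\label{thm:qr}
If the $D_i$ are promised to be rearrangements of one another, then $k$-clusterability can be tested with $\tO(k^{1/4}n^{1/2}+k^{1/2})$ quantum queries.
\end{theorem}

\begin{proof}
Put $s=\min\{n,Ck^{1/4}\sqrt{n\ln n}/\zeta\}$. Let $q$ be a rearrangement of $p$ with $\|p-q\|_1\ge\delta$, and take $\sigma$ and $I$ as in \eqref{eq:class} for the pair $p,q$. Let $X$ be the set seen in $\mathrm{Poi}(\sigma)$ samples of $p$. We claim that $Z=p(X)-q(X)$ is at least $c\zeta^2s/n$ with probability at least $c\zeta^2$.

Write $X=\{x:e_x\le p_x\}$, where $e_x=E_x/\sigma$ and the $E_x$ are independent standard exponentials. Let $B_x=|q_x-e_x|$ if $e_x$ lies between $p_x$ and $q_x$, and $B_x=0$ otherwise. Then $(p_x-q_x)\one_X(x)=(p_x-e_x)_+-(q_x-e_x)_++B_x$, so
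\[
Z\ge Z':=\sum_x\big(\min\{q_x,e_x\}-\min\{p_x,e_x\}+B_x\one_I(x)\big).
\]
The minima cancel in expectation, because $q$ is a rearrangement of $p$. Hence
\[
\E Z'\ge\frac\sigma{2e}\sum_{x\in I}(p_x-q_x)^2\ge\frac{\sigma\zeta^2}{2e|I|}.
\]
If $\sigma<s$ or $s=n$, this is at least $\zeta^2/22$, and the claim follows from $Z\le1$.

Otherwise, condition on the event that all $E_x\le3\ln n$, which has probability at least $1-n^{-2}$. The $E_x$ remain independent and identically distributed, and their density on $[0,1]$ only grows. So the mean $\mu$ of $Z'$ is still at least $s\zeta^2/(2en)$. The summands are now $O(\ln n/s)$ in absolute value, which is a small constant fraction of $\mu$ by the choice of $s$. Thus $\Pr[Z'\ge\mu/2]\ge1/4$: use Chebyshev's inequality if the variance is at most $\mu^2/8$, and the Berry--Esseen theorem otherwise. This proves the claim.

Run Algorithm~\ref{alg} with $J=0$ and the following single stage. Store $\tO(1)$ independent sets $X$ for each $\sigma\in\Sigma$, and compare $p(X)$ with $q(X)$ by amplitude estimation, using $\tO(n/s)$ queries. This stage passes candidates equal to $p$ and rejects those at distance at least $\delta$, which is all that Lemma~\ref{lem:correct} uses. The total cost is $\tO(s+\sqrt k\,n/s)$.
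\end{proof}

\subsection{Lower Bound}

We use the approximate degree of image size testing. Polynomials in a string $y$ are taken in the indicators $\one[y_i=a]$.

\begin{lemma}[\cite{BKT20}]\label{lem:bkt}
For every $R$ there is an $N=O(R)$ with the following property. Suppose a polynomial maps $\{0,\dots,R\}^N$ into $[-0.1,1.1]$. Suppose it is at least $0.9$ when at most $R/5$ nonzero symbols occur, and at most $0.1$ when all $R$ of them occur. Then its degree is at least $\sqrt R/\mathrm{polylog}(R)$.
\end{lemma}

\noindent\textbf{The hard collection.}
Take $R=4k$ and $y\in\{0,\dots,R\}^N$. In contrast to Theorem~\ref{thm:cl}, we place heavy sites at every scale. Each site $j\in[n]$ independently receives data $(z,\tau)$ from the following law $\pi$. The vector $z\in\{\pm1\}^{\{0,\dots,R\}}$ is uniform. Independently, $\tau\in[1,n]$ has a density $\varpi$ that is constant on $[1,4]$ and equals $1/(\tau^2\ln n)$ on $(4,n]$. With $\lambda_0=1/(1000n)$, put
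\[
\lambda_{i,b}(z,\tau)=\begin{cases}\lambda_0\max\{\tau,2\},&b=z_{y_i},\\ \lambda_0\tau,&b=-z_{y_i}.\end{cases}
\]
The sum $\Lambda=\sum_{j,b}\lambda_{i,b}(z_j,\tau_j)$ does not depend on $i$. On the domain $\{0\}\cup([n]\times\{\pm1\})$ define
\[
D_i(0)=\cos^2\sqrt\Lambda,\qquad D_i(j,b)=\frac{\sin^2\sqrt\Lambda}\Lambda\,\lambda_{i,b}(z_j,\tau_j).
\]
These distributions are rearrangements of one another, and $D_i$ depends on $i$ only through $y_i$.

Since $\E\Lambda\le0.01$, we have $\Lambda\le1$ with probability at least $0.99$. For two symbols $a\ne a'$, each site has $\tau\le3/2$ and $z_a\ne z_{a'}$ with probability at least $1/16$. So if $k\le2^{cn}$, then with probability at least $0.98$, any two distinct symbols give distributions at distance $\Omega(1)$.

Consider a $T$-query algorithm and put $G=10^6T^2$. The \emph{modes} of a site are the triples $\alpha=(i,b,g)\in\Omega=[N]\times\{\pm1\}\times[G]$, and we write $\lambda_\alpha=\lambda_{i,b}$. The oracle is $O_A=\exp(-\mathrm iH)$, where
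\[
H=\sum_j(\mathsf C_j+\mathsf C_j^\dagger),\qquad
\mathsf C_j=\sum_{\alpha=(i,b,g)}\sqrt{\lambda_\alpha(z_j,\tau_j)/G}\;\mathsf V_{j,\alpha}\ \ket i\!\bra i\otimes\ket{j,b,g}\!\bra{\vec0}.
\]
Here the $\mathsf V_{j,\alpha}$ are independent uniform phases. The basis state $\ket{j,b,g}$ holds the outcome $(j,b)$ and the garbage $(j,b,g)$, while $\ket{\vec0}$ holds the outcome $0$. This is a valid quantum query access to $(D_1,\dots,D_N)$. Let $P(y)$ be the acceptance probability, averaged over data and phases.

\begin{lemma}\label{lem:degree}
Let $M=CT^2\ln n/n$. Then $|P(y)-P(y')|\le2(e^M-1)+0.02$ for all $y,y'$. Moreover, $P$ is everywhere within $0.03$ of a polynomial of degree $O((1+M)\log n)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: expansion into walks.}
Purify the phases and pass to their Fourier bases. Each $\mathsf V_{j,\alpha}$ becomes the upward shift of an integer counter, which starts at $0$. Let $\Pi_+$ project onto the states in which all counters are nonnegative. The terms of $(I-\Pi_+)H\Pi_+$ that belong to different $(j,\alpha)$ have orthogonal domains and orthogonal ranges. So this operator has norm at most $G^{-1/2}$. By Duhamel's formula, replacing $H$ by $\Pi_+H\Pi_+$ changes the acceptance probability by at most $2T/\sqrt G\le0.01$. We make this replacement, so the shifts act on $\mathbb N=\{0,1,\dots\}$ from now on.

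Let $F$ be the resulting acceptance probability, as a function of $y$ and the data. It is one matrix element of a product of $2T$ unit-time evolutions under (controlled) $\pm H$, interleaved with contractions that act trivially on the counters. Expand all the exponentials. At each site, the counters follow a \emph{walk} in $\mathbb N^\Omega$ from $0$ to $0$, each of whose steps raises or lowers one mode. If a walk has $\nu_\alpha$ up-steps in mode $\alpha$, it carries the factor $\lambda^\nu=\prod_\alpha\lambda_\alpha^{\nu_\alpha}$. These factors are the only dependence of $F$ on $y$ and the data. All the series converge absolutely.

\textbf{Step 2: an identity for one site.}
Conditioned on $\tau\le4$, every $\lambda_\alpha$ has mean $\lambda_0\tau_*$, where $\tau_*=31/12$. Let $\pi_*$ be the law obtained from $\pi$ by moving each $\tau\le4$ to $\tau_*$. Under $\pi_*$ we always have $\tau\ge2$, so $\lambda$ does not depend on $y$. The signed measure $\rho=\pi-\pi_*$ is the product of the uniform law on $z$ and a signed measure $\rho_0$ on $[1,4]$ of norm at most $2$. It satisfies
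\begin{equation}\label{eq:moments}
\int d\rho=0,\qquad\int\lambda_\alpha\,d\rho=0\quad\text{for all }\alpha.
\end{equation}

For a function $\phi$ on $\mathbb N^\Omega$ and a step $e$ of a walk, let $\nabla_e\phi$ be the value of $\phi$ at the upper end of $e$ minus its value at the lower end. Put $\mu_\alpha=\partial_\tau\ln\lambda_\alpha\in[0,1/\tau]$, and let $\mu_e$ be this value for the mode of $e$. We claim that there are functions $\phi_{z,\tau}$ on $\mathbb N^\Omega$ with $|\phi_{z,\tau}|\le32/\tau^2$, equal to a function $\phi_\tau$ independent of $z$ when $\tau>4$, such that every walk satisfies
\begin{equation}\label{eq:identity}
\int\lambda^\nu d\rho=(\lambda_0n)^{|\nu|}\sum_e\nabla_e\phi_n-\E_{(z,\tau)\sim\pi}\Big[\frac{\lambda^\nu}{\varpi(\tau)}\sum_{e'<e}\big(\mu_{e'}\nabla_e\phi_{z,\tau}+\mu_e\nabla_{e'}\phi_{z,\tau}\big)\Big].
\end{equation}
Here $e$ ranges over the up-steps, and $e'$ over the down-steps that come \emph{before} $e$.

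Both sides vanish for the empty walk. For a nonempty walk, fix $z$ and $\tau_0\in[1,4]$. For $\tau\ge\tau_0$ define
\[
\psi_\tau(x)=\prod_\alpha\Big(\frac{\lambda_\alpha(z,\tau_0)}{\lambda_\alpha(z,\tau)}\Big)^{x_\alpha}\in[0,1],\qquad
\Phi(\tau)=\lambda(z,\tau)^\nu\Big(1+\sum_e\nabla_e\psi_\tau\Big).
\]
Then $\Phi(\tau_0)=\lambda(z,\tau_0)^\nu$. A \emph{peak} is a point between an up-step and a following down-step, and a \emph{valley} is a point between a down-step and a following up-step. Telescoping along the runs of up-steps gives
\[
\Phi(\tau)=\sum_x\pm\,\lambda(z,\tau_0)^x\lambda(z,\tau)^{\nu-x},
\]
where $x$ runs over the peaks with sign $+$ and the valleys with sign $-$. Differentiating multiplies the term of $x$ by $\sum_\alpha\mu_\alpha(\nu_\alpha-x_\alpha)$. Now $\nu_\alpha-x_\alpha$ is the number of down-steps in mode $\alpha$ before this point, plus the number of up-steps in mode $\alpha$ after it.

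For a fixed down-step $e'$, the signed sum of $\psi_\tau$ over the later peaks and valleys is $\sum_{e>e'}\nabla_e\psi_\tau$. For a fixed up-step $e$, the signed sum over the earlier ones is $\sum_{e'<e}\nabla_{e'}\psi_\tau$. Hence
\[
\Phi'(\tau)=\lambda(z,\tau)^\nu\sum_{e'<e}\big(\mu_{e'}\nabla_e\psi_\tau+\mu_e\nabla_{e'}\psi_\tau\big).
\]
Integrate $\Phi(\tau_0)=\Phi(n)-\int_{\tau_0}^n\Phi'$ against $\rho$. The constant term of $\Phi(n)$ drops out by \eqref{eq:moments}. For $\tau>4$, neither $\lambda$ nor $\mu$ depends on $z$, so the average over $z$ can be applied to $\psi_\tau$ alone. We obtain \eqref{eq:identity} with
\[
\phi_{z,\tau}=\int_{\tau_0\le\tau}\psi_\tau\,d\rho_0\quad(\tau\le4),\qquad\qquad\phi_\tau=\int\psi_\tau\,d\rho\quad(\tau>4).
\]
The first function is bounded by $2\le32/\tau^2$. The second vanishes for $|x|\le1$ by \eqref{eq:moments}, and is bounded by $2(4/\tau)^2$ for $|x|\ge2$. This proves the claim.

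\textbf{Step 3: many sites.}
Define
\[
A_d=\sum_{S\subseteq[n],\,|S|=d}\int F\,d\rho^{S}\,d\pi^{[n]\setminus S}.
\]
We show that $|A_d|\le M^d/d!$. Write $d!A_d$ as a sum over ordered tuples $(j_1,\dots,j_d)$ of distinct sites, and apply \eqref{eq:identity} at each $j_l$. For each position $l$, choose one of the three resulting terms. The first marks a single up-step. Each of the other two marks a pair $e'<e$.

By Duhamel's formula, summing over a marked step means integrating, over a time in $[0,2T]$, an insertion of $\mathsf C_j$ or $\mathsf C_j^\dagger$ into the evolution. The entries of the inserted operator are multiplied by the weight of the mark. This is possible because the weight depends only on the data, the mode and the counters of site $j$. For weights bounded by $W$, the inserted operator has norm at most $2W\sqrt{\lambda_0\tau_j}$.

A single mark fixes $\tau_j=n$ and inserts an operator of norm $O(n^{-2})$. The triangle inequality over its site and time contributes a factor $O(T/n)$. Fix the sites with single marks. Every other site has data with law $\pi$, whether it carries a pair or not. So we may fix all data, as well as all insertion times, and then sum over the sites of the pairs.

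A pair inserts a weighted version $\mathsf L_j$ of $\mathsf C_j^\dagger$, and later a weighted version $\mathsf R_j$ of $\mathsf C_j$. One weight is $\mu\le1/\tau_j$, and the other is $|\nabla\phi|/\varpi=O(\ln n)$. Thus $\|\mathsf L_j\|\|\mathsf R_j\|=O(\lambda_0\ln n)$. After moving a scalar from one operator to the other, both have norm $O(\sqrt{\ln n/n})$, uniformly in $j$.

The order of the two insertions is now essential. Let $\Pi_j$ project the query register onto the states $\ket{j,b,g}$. These projectors are mutually orthogonal, and $\mathsf L_j=\mathsf L_j\Pi_j$, $\mathsf R_j=\Pi_j\mathsf R_j$. Give the pair an auxiliary register that remembers $j$. The sum over $j$ is then obtained by inserting
\[
\sum_j\ket j\otimes\mathsf L_j\qquad\text{and, later,}\qquad\sum_j\bra j\otimes\mathsf R_j .
\]
These operators have norms $\max_j\|\mathsf L_j\|$ and $\max_j\|\mathsf R_j\|$, so the sum costs no factor of $n$.

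It remains to force the pairs onto distinct sites. We use an averaging device in the style of \cite{OOS09}. Let $\gamma_j=2e^{\mathrm i\vartheta_j}$, where the $\vartheta_j$ are independent with density $(1+\cos\vartheta)/(2\pi)$. Then $\E\gamma_j=1$, and $\E\gamma_j^a=0$ for $a\ge2$. Replacing every $\mathsf L_j$ by $\gamma_j\mathsf L_j$ and averaging removes exactly the tuples with a repeated site. This costs a factor $2$ per pair. Summing over the choices of terms,
\[
d!\,|A_d|\le\big(O(T/n)+O(T^2\ln n/n)\big)^d\le M^d.
\]

\textbf{Step 4: the polynomial.}
Define $\mathcal G$ and its coefficients $B_d$ by
\[
\mathcal G(u)=\int F\,d(\pi_*+u\rho)^{\otimes n}=\sum_dA_d(u-1)^d=\sum_dB_du^d .
\]
By Step 1, $|P(y)-\mathcal G(1)|\le0.01$. The value $\mathcal G(0)$ does not depend on $y$, and $|\mathcal G(1)-\mathcal G(0)|\le e^M-1$. This proves the first assertion.

Next, $|B_d|\le\sum_{a\ge d}\binom ad|A_a|\le e^MM^d/d!$. So $\sum_{d>d_0}|B_d|\le0.01$ for some $d_0=\Theta(1+M)$. We also have
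\[
B_d=\sum_{|S|=d}\int F\,d\rho^S\,d\pi_*^{[n]\setminus S}.
\]
In each integrand, only the part $H_S$ of $H$ that belongs to the sites in $S$ depends on $y$. It is linear in the indicators $\one[y_i=a]$. As $\tau_j\le4$ on $S$, its norm is $O(\sqrt{d_0/n})$ for $d\le d_0$. The term of order $a$ in the Dyson expansion of $F$ with respect to $H_S$ is therefore a polynomial of degree at most $a$ in $y$, of absolute value at most
\[
(2T\|H_S\|)^a/a!\le(Cd_0)^a/a! .
\]
Truncate at a suitable order $O(d_0\log n)$. Summed over all $|S|\le d_0$ and integrated against measures of norm at most $2^{d_0}$, the error is at most $0.01$. The real part of the result is the required polynomial.
\end{proof}

\begin{theorem}\label{thm:ql}
There are constants $\epsilon_0,c,C>0$ such that, for $\epsilon\le\epsilon_0$, $m\ge Ck$ and $k\le2^{cn}$, every quantum tester for $k$-clusterability makes $\tilde\Omega(k^{1/4}n^{1/2}+k^{1/2})$ queries. This holds even if the $D_i$ are promised to be rearrangements of one another.
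\end{theorem}

\begin{proof}
Reduce the error of the tester to $0.01$, and let $T$ be its number of queries. Run it on the hard collection, with members repeated as in Lemma~\ref{lem:pad}. If $y$ has at most $R/5$ nonzero symbols, then there are at most $\lfloor4k/5\rfloor+1\le k$ distinct members, so $P(y)\ge0.99$. If all $R=4k$ nonzero symbols occur, then the collection is $\epsilon_0$-far with probability at least $0.98$, so $P(y)\le0.03$.

The first assertion of Lemma~\ref{lem:degree} gives $M=\Omega(1)$. The second assertion and Lemma~\ref{lem:bkt} then give $M\log n=\tilde\Omega(\sqrt k)$. Hence $T=\tilde\Omega(k^{1/4}n^{1/2})$.

For the other term, replace the symbols of $y$ by the fixed, pairwise distant distributions from the proof of Theorem~\ref{thm:cl}. These are also rearrangements of one another. Each call to $O_A$ now costs two queries to $y$, so the acceptance probability is a polynomial of degree $O(T)$. Lemma~\ref{lem:bkt} gives $T=\tilde\Omega(\sqrt k)$.
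\end{proof}

\section{Conclusions}

For small constant $\epsilon$, $m\ge Ck$ and $k\le2^{cn}$, testing whether a collection has at most $k$ distinct members takes $\tilde\Theta(k^{1/3}n^{2/3}+k)$ classical queries. In the same range it takes $\tilde\Theta(k^{1/4}n^{1/2}+k^{1/2})$ quantum queries if $k$ is constant, if $k\ge n^{8/3}$, or if the members are rearrangements of one another.

For general collections, our quantum bounds differ by a factor of up to $\tO(k^{1/18})$. The loss comes from the factor $\sqrt r$ in \eqref{eq:check}: classical samples can be reused against every reference, whereas amplitude estimation has to be run again. By Theorem~\ref{thm:qr}, a polynomially stronger lower bound would need distributions of different shapes. The optimal dependence on $\epsilon$ also remains to be found in both models.

\begin{thebibliography}{BHMT02}
\footnotesize
\bibitem[Amb12]{Amb12} A.~Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. \emph{STACS}, 2012.
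\bibitem[BFR+13]{BFR13} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, P.~White. Testing closeness of discrete distributions. \emph{J. ACM} 60(1), 2013.
\bibitem[BHH11]{BHH11} S.~Bravyi, A.~W. Harrow, A.~Hassidim. Quantum algorithms for testing properties of distributions. \emph{IEEE Trans. Inf. Theory} 57(6), 2011.
\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem[BKT20]{BKT20} M.~Bun, R.~Kothari, J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. \emph{Theory Comput.} 16, 2020.
\bibitem[BV15]{BV15} B.~Bhattacharya, G.~Valiant. Testing closeness with unequal sized samples. \emph{NeurIPS}, 2015.
\bibitem[CFMW10]{CFMW10} S.~Chakraborty, E.~Fischer, A.~Matsliah, R.~de~Wolf. New results on quantum property testing. \emph{FSTTCS}, 2010.
\bibitem[CKO25]{CKO25} C.~L. Canonne, R.~Kothari, R.~O'Donnell. Uniformity testing when you have the source code. \emph{TQC}, 2025.
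\bibitem[CRT05]{CRT05} B.~Chazelle, R.~Rubinfeld, L.~Trevisan. Approximating the minimum spanning tree weight in sublinear time. \emph{SIAM J. Comput.} 34(6), 2005.
\bibitem[CS89]{CS89} K.~L. Clarkson, P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem[DK16]{DK16} I.~Diakonikolas, D.~M. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[GXZL26]{GXZL26} C.~Gao, Y.~Xu, S.~Zheng, L.~Li. Quantum speedups for testing similar means. arXiv:2608.00741, 2026.
\bibitem[KMSS26]{KMSS26} C.~Kayal, F.~Magniez, S.~Sen, D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.
\bibitem[LRR13]{LRR13} R.~Levi, D.~Ron, R.~Rubinfeld. Testing properties of collections of distributions. \emph{Theory Comput.} 9, 2013.
\bibitem[LRR14]{LRR14} R.~Levi, D.~Ron, R.~Rubinfeld. Testing similar means. \emph{SIAM J. Discrete Math.} 28(4), 2014.
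\bibitem[LWL24]{LWL24} J.~Luo, Q.~Wang, L.~Li. Succinct quantum testers for closeness and $k$-wise uniformity of probability distributions. \emph{IEEE Trans. Inf. Theory} 70(7), 2024.
\bibitem[OOS09]{OOS09} J.~Ortega-Cerd\`a, M.~Ouna\"ies, K.~Seip. The Sidon constant for homogeneous polynomials. arXiv:0903.1455, 2009.
\bibitem[Val11]{Val11} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40(6), 2011.
\bibitem[VV11]{VV11} G.~Valiant, P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.
\bibitem[WY18]{WY18} Y.~Wu, P.~Yang. Sample complexity of the distinct elements problem. \emph{Math. Stat. Learn.} 1, 2018.
\bibitem[Xio26]{Xio26} Z.~Xiong. An efficient quantum algorithm for independence testing. arXiv:2611.36524, 2026.
\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
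\end{thebibliography}
\end{document}
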